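# The Limits of Root-n Estimation in the Tail Single-index Model with a Noisy Response

Claude

*Autonomous unpublished manuscript*

**Abstract:** The tail single-index model restricts only the upper conditional quantiles of a response, and one of its attractions is $\sqrt n$-estimation of the index. We determine how far this property extends when the response is recorded with an independent additive error of known distribution. We assume standard normal covariates, a regular heavy-tailed link that is bounded at the level where the model starts, and an error characteristic function $\varphi$ with bounded derivatives away from the origin. A $\sqrt n$-consistent estimator then exists if and only if $\int(1+t^2)^{-1}\log|\varphi(t)|\,dt>-\infty$. In particular, normal error of any positive variance rules it out, although no error does so in the corresponding global single-index model. When the integral diverges, the link is known, and the error has a finite moment of order above the tail exponent of the response, we find the asymptotic minimax risk with its exact constant. The error costs as much as discarding all responses below an explicit threshold, which is asymptotic to $(2\sigma/\pi)\sqrt{\log n}$ for $N(0,\sigma^2)$ error.

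**Key words and phrases:** measurement error, minimax lower bound, Paley–Wiener condition, single-index, tail.

## 1. Introduction

Large losses, heavy rainfall and peaks in mortality often depend on many covariates, and few observations are available to describe this dependence. Single-index models reduce the covariates to one linear combination; see Li and Duan (1989) and Zhu et al. (2012). When only rare events matter, it is natural to impose such a reduction on the tail alone, as in Gardes (2018), Yoshida (2022) and Aghbalou et al. (2024).

Xu et al. (2022) introduced the tail single-index model, in which the conditional quantiles above a fixed level $\tau_c$ depend on one index and the lower quantiles are unrestricted. Their method and its theory start from $\sqrt n$-estimation of the index, the rate available in the global model. In their application, they also add independent uniform noise to the response. This draws attention to a difference between the two models. The global model is preserved when independent noise is added. The tail model is not, because noise carries the unrestricted part of the distribution into the tail. We ask which errors permit $\sqrt n$-estimation, and what the best accuracy is for the others.

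Related work on noisy responses falls into two groups. The first concerns quantile regression and extremes. Hausman et al. (2021) treat a quantile model that is linear at every level, Kim and Kokoszka (2020) study the Hill estimator, and Goldenshluger and Tsybakov (2004) estimate an endpoint. The second concerns functionals in deconvolution. Under normal error and finite smoothness, distribution functions and quantiles can be estimated only at logarithmic rates (Fan, 1991; Hall and Lahiri, 2008). Butucea and Comte (2009) and Pensky (2017) give rates for a prescribed linear functional when the error characteristic function has a regular decay. Polyanskiy and Wu (2021) characterize the risk for linear functionals, up to constants, by a modulus of continuity. In our problem no functional is prescribed, since many functionals of the tail identify the index. To our knowledge, neither a criterion for $\sqrt n$-estimability nor a sharp lower bound has been available.

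Our results assume standard normal covariates, a known error distribution, and a smooth heavy-tailed link that is bounded at level $\tau_c$ (conditions C1–C3 below). They add to this literature in three ways.

First, if the characteristic function of the error has bounded derivatives away from zero, the index is $\sqrt n$-estimable exactly when that function satisfies the logarithmic integral condition of Paley and Wiener (1934). No monotonicity or rate of decay is assumed, and zeros are allowed. Uniform and Laplace errors satisfy the condition, whereas normal, logistic and Student errors do not. In the latter case every estimator fails at some fixed distribution, even if the link is known.

Second, when the condition fails, we obtain the exact minimax constant for a known link, provided the error also has a finite moment of order above the tail exponent of the response. A truncated version of the same integral gives the height below which the responses become useless.

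Third, for every error distribution, an explicit estimator that does not use the link loses at most a power of $\log n$.

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 evaluates the threshold for common errors, Section 5 gives examples of links, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Notation and the model with a noisy response

Let $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$, with $p\ge2$ fixed, and let $Q_\tau(Y|\mathbf X)$ be the $\tau$th conditional quantile of $Y$. The tail single-index model states that, almost surely,

$$Q_\tau(Y|\mathbf X)=G_\tau(Z),\qquad Z=\mathbf X^T\boldsymbol\beta_0,\qquad \tau\in(\tau_c,1),\tag{2.1}$$

where $\|\boldsymbol\beta_0\|=1$ and $0<\tau_c<1$. We observe $n$ independent copies of $(\mathbf X,W)$, where

$$W=Y+\varepsilon .$$

The error $\varepsilon$ is independent of $(\mathbf X,Y)$ and has a known law $\nu$, with $\varphi(t)=Ee^{it\varepsilon}$.

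Fix the link $G$. Let $\mathcal P$ contain all laws of $(\mathbf X,Y)$ that satisfy (2.1) with this link and some unit vector $\boldsymbol\beta_0$. The minimax risk is

$$R_n=\inf_{\hat{\boldsymbol\beta}}\sup_{P\in\mathcal P}E_P\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2 .$$

Estimators may depend on $G$, $\tau_c$ and $\nu$. A lower bound for $R_n$ therefore also applies when these are unknown.

We describe the link by a conditional density $f(y|z)$ whose quantiles above level $\tau_c$ are $G_\tau(z)$. The lower part of $f$ serves only to state the conditions, and does not restrict $\mathcal P$. Write $\ell(y,z)=\partial_z\log f(y|z)$. For $Z\sim N(0,1)$ and $Y|Z\sim f(\cdot|Z)$, define

$$S(y)=P(Y>y),\quad M(y)=E\{Z\,\mathbb I(Y>y)\},\quad I(y)=E\{\ell^2(Y,Z)\,\mathbb I(Y>y)\}.$$

Thus $I(y)$ is the Fisher information about each direction of the index that is contributed by error-free responses above $y$.

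For $L\ge0$, put

$$u_L(t)=\min\Big\{\log^+\frac1{2|\varphi(t)|},\,L\Big\},\qquad D(L)=\frac1\pi\int_{\mathbb R}\frac{u_L(t)}{t^2}\,dt,\qquad D_n=D(\tfrac12\log n).\tag{2.2}$$

We call $D_n$ the *effective threshold*. Fix $t_0>0$ such that $|\varphi-1|\le1/4$ on $[-2t_0,2t_0]$. Then $u_L$ vanishes on this interval, and $D$ is concave and nondecreasing, with $D(0)=0$ and $D(L)=O(L)$. By monotone convergence, $D_n$ is bounded if and only if

$$\int_{\mathbb R}\frac{\log|\varphi(t)|}{1+t^2}\,dt>-\infty.\tag{2.3}$$

### 2.2 Three-step estimation

We seek a bounded transformation of $W$ whose conditional mean almost vanishes whenever $Y$ lies in the unrestricted region. Removing a latent nuisance distribution in this way is the idea of functional differencing (Bonhomme, 2012). Write $\mathcal Fg(t)=\int e^{ity}g(y)\,dy$.

In the first step, we construct a one-sided filter, as in classical prediction theory (Wiener, 1949). Let $u\ge0$ be bounded and even, and vanish on $[-t_0,t_0]$. For $\operatorname{Im}\zeta>0$, set

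$$B_u(\zeta)=\frac1{\pi i}\int u(t)\Big(\frac1{t-\zeta}-\frac1t\Big)dt,\qquad O_u=e^{-B_u},\qquad d_u=\frac1\pi\int\frac{u(t)}{t^2}\,dt.\tag{2.4}$$

The real part of $B_u$ is the Poisson integral of $u$. Hence $O_u$ and $1/O_u$ are bounded and analytic in the upper half-plane. The boundary values satisfy $|O_u|=e^{-u}$ and $O_u(-t)=\overline{O_u(t)}$ almost everywhere. We use the filter $K_L(t)=e^{-iD(L)t}O_{u_L}(t)$.

In the second step, we choose a nonzero, infinitely differentiable weight $g_0\ge0$ supported in an interval $[1,A]$. For $v>0$ and $g(y)=g_0(y/v)$, define the real functions

$$\tilde g=\mathcal F^{-1}(K_L\,\mathcal Fg),\qquad \psi=\mathcal F^{-1}\Big\{\frac{K_L}{\bar\varphi}\,\mathbb I(2|\varphi|>e^{-L})\,\mathcal Fg\Big\}.\tag{2.5}$$

Unless stated otherwise, we take

$$L=L_n=\tfrac12\log n+\sqrt{\log n},\qquad v=v_n=D(L_n)+v_0,$$

where $v_0$ is a constant. Following the inverse regression principle (Li, 1991; Aghbalou et al., 2024), we estimate the index by

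$$\hat{\boldsymbol\beta}=\hat{\mathbf m}/\|\hat{\mathbf m}\|,\qquad \hat{\mathbf m}=n^{-1}\sum_{i=1}^n\mathbf X_i\,\psi(W_i),\tag{2.6}$$

taking any unit vector if $\hat{\mathbf m}=\mathbf 0$.

The third step is needed only for the exact constant, and uses the link. Let $\tilde{\boldsymbol\beta}$ be the estimator (2.6) based on the first $n_1=\lceil n/\log n\rceil$ observations. Define $\tilde g_z$ and $\psi_z$ by (2.5), with $g$ replaced by $g_z(y)=g_0(y/v_n)\ell(y,z)$. With $\Gamma=E\int\tilde g_Z(y)\,\partial_zf(y|Z)\,dy$, set

$$\check{\boldsymbol\beta}=\tilde{\boldsymbol\beta}+\frac1{(n-n_1)\Gamma}\sum_{i>n_1}(\mathbf I_p-\tilde{\boldsymbol\beta}\tilde{\boldsymbol\beta}^T)\mathbf X_i\,\psi_{\mathbf X_i^T\tilde{\boldsymbol\beta}}(W_i).\tag{2.7}$$

## 3. Theoretical properties

Write $\langle y\rangle=2+|y|$. We use the following conditions.

**C1** The density $f(y|z)$ is positive and infinitely differentiable on $\mathbb R^2$. Its $\tau_c$th quantile lies in a bounded interval $[y_-,y_+]$ for all $z$.

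**C2** For some $C,c>0$,
$$C^{-1}e^{-C|z|}\langle y\rangle^{-C}\le f(y|z)\le Ce^{C|z|}\langle y\rangle^{-1-c}.$$
Whenever $j+l\ge1$, there is a constant $C_{jl}$ such that
$$|\partial_y^j\partial_z^l\log f(y|z)|\le C_{jl}\,e^{C_{jl}|z|}\langle y\rangle^{-j}\log\langle y\rangle .$$

**C3** The functions $S$, $M$ and $I$ are eventually positive and regularly varying at infinity with index $-\alpha$, for some $\alpha>0$.

**C4** The function $\varphi$ is infinitely differentiable on $\mathbb R\setminus\{0\}$, and each derivative is bounded outside every neighborhood of zero.

**C5** $E|\varepsilon|^q<\infty$ for some $q>\alpha$.

Conditions C1 and C2 concern the regularity of the link. Condition C3 says that $Y$ has extreme value index $1/\alpha$ and that large responses are informative about the index, including its sign. The conditional extreme value index may vary with $z$; see Section 5. Condition C4 holds for every error with all moments finite, and for Student and symmetric stable errors. Condition C5 is used only for sharp upper bounds.

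We begin with the global model, in which no error changes the rate.

**Proposition 1.** *Assume C1–C3, and let $\nu$ be arbitrary. Take $L=0$ and a sufficiently large fixed $v$ in (2.5). Then (2.6) has mean squared error $O(1/n)$, uniformly over the laws in $\mathcal P$ under which $Y$ and $\mathbf X$ are independent given $Z$.*

Theorems 1–3 concern the whole class $\mathcal P$. They give an upper bound that does not use the link, a lower bound for all estimators, and the exact minimax risk. Let $\Lambda(dx)=\alpha x^{-\alpha-1}dx$ on $[1,\infty)$, and put

$$\kappa(g_0)=\int g_0^2\,d\Lambda\Big/\Big(\int g_0\,d\Lambda\Big)^2 .$$

**Theorem 1.** *Assume C1–C3, let $\nu$ be arbitrary, and let $v_0$ be sufficiently large. Then*

$$\sup_{P\in\mathcal P}E_P\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2=O\big[\{nM^2(v_n)\}^{-1}\big].$$

*This is $O(1/n)$ under (2.3), and is always $O\{n^{-1}(\log n)^{2\alpha+1}\}$. If (2.3) fails and C5 holds, then*

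$$\sup_{P\in\mathcal P}E_P\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\sim\kappa(g_0)\,\frac{(p-1)S(D_n)}{nM^2(D_n)}.\tag{3.1}$$

**Theorem 2.** *Assume C1–C4, and suppose that (2.3) fails. Put $\delta_n=\{nI(D_n)\}^{-1/2}$, so that $\sqrt n\,\delta_n\to\infty$.*

*(i) We have $\liminf_{n}R_n/\delta_n^2\ge p-1$.*

*(ii) There is $c_0>0$ such that, for every sequence of estimators $\hat{\boldsymbol\beta}_n$, some fixed $P\in\mathcal P$ satisfies*

$$P(\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0\|>c_0\delta_n)>c_0\quad\text{for infinitely many }n.$$

**Theorem 3.** *Assume C1–C5, and suppose that (2.3) fails. Then*

$$R_n\sim\frac{p-1}{n\,I(D_n)}.$$

*For sufficiently large $v_0$, the maximum risk of (2.7) is at most $\{\kappa(g_0)+o(1)\}R_n$.*

**Corollary 1.** *Under C1–C4, the following are equivalent: (a) condition (2.3) holds; (b) $R_n=O(1/n)$; (c) some sequence of estimators is $\sqrt n$-consistent at every $P\in\mathcal P$.*

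**Remark 1.** The loss in Theorem 2 comes from the combination of the error and the unrestricted lower quantiles. Without error, Theorem 1 gives the rate $\sqrt n$. With a global single-index structure, Proposition 1 does so. In the lower bound we rotate the index, and then alter the lower part of the distribution so that, after convolution with $\nu$, it cancels the effect of the rotation on responses almost up to height $D_n$. For binary panel data, Chamberlain (2010) found a different situation in which the error law decides whether $\sqrt n$-estimation is possible.

**Remark 2.** Theorem 1 allows $\varphi$ to vanish outside a bounded interval. In that case the law of $W$ does not in general determine the law of $Y$, but the index can still be estimated at the parametric rate up to logarithms.

## 4. Tuning parameters selection

### 4.1 The effective threshold

Suppose that $-\log|\varphi(t)|\sim|\sigma t|^b$ as $|t|\to\infty$, and that $\varphi$ has no zeros. Splitting the integral in (2.2) at $|t|=L^{1/b}/\sigma$ shows that $D(L)$ is bounded for $b<1$, and that, as $L\to\infty$,

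$$D(L)\sim\frac{2\sigma}{\pi}\log L\quad(b=1),\qquad D(L)\sim\frac{2\sigma b}{\pi(b-1)}L^{1-1/b}\quad(b>1).$$

If the error is bounded on one side, then, after a shift, $\varphi$ is the boundary function of a nonzero bounded analytic function on a half-plane. Such functions satisfy (2.3). Table 1 collects the resulting thresholds.

**Table 1:** The effective threshold for common errors.

| Error | Behavior of $D_n$ |
|---|---|
| Bounded on one side (uniform, gamma, Poisson) | bounded |
| Laplace; symmetric stable with exponent below one | bounded |
| $\sigma$ times a Student variable with $r$ degrees of freedom | $\sim(2\sigma\sqrt r/\pi)\log\log n$ |
| Logistic with scale $\sigma$ | $\sim2\sigma\log\log n$ |
| $N(0,\sigma^2)$ | $\sim(2\sigma/\pi)\sqrt{\log n}$ |
| $\varphi=0$ on a set of positive measure | of order $\log n$ |

Uniform jittering is therefore harmless for the rate in our setting. So are some errors with no mean, whereas an arbitrarily small normal error is not.

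One might instead retain only observations above the level that the error exceeds with probability $n^{-1/2}$. For normal error, that level is asymptotically $\pi/2$ times $D_n$. For logistic and Student errors, it is of order $\log n$ and $n^{1/(2r)}$, respectively, while $D_n$ is of order $\log\log n$.

### 4.2 Selection of $g_0$ and $v_0$

The factor $\kappa(g_0)$ tends to one as $g_0$ increases to the indicator of $(1,\infty)$. The required size of $v_0$ depends on the link. When (2.3) fails, however, the proofs use only that $v_n\sim D_n$ and that $v_n-D(L_n)\ge\max(y_+,0)$ eventually. We may then replace $v_0$ by $\sqrt{D_n}$, so that (2.6) requires no knowledge of $G$, $\tau_c$ or $\alpha$.

## 5. Examples

Let $t_a(\cdot)$ denote the Student density with $a$ degrees of freedom. In both cases below, C1 and C2 follow by inspection and differentiation.

- **Case 1 (varying extreme value index).** Let $f(y|z)=t_{a(z)}(y)$, where $a(z)=\alpha+1-e^{-(z-1)^2}$. The conditional extreme value index is $1/a(z)$, and $\ell(y,z)=-a'(z)\{\log y+O(1)\}$ as $y\to\infty$. Laplace's method at $z=1$ gives, for some $c>0$,
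$$S(y)\sim M(y)\sim cy^{-\alpha}(\log y)^{-1/2},\qquad I(y)\sim2S(y)\log y .$$
Thus C3 holds. With normal error, $R_n$ has exact order $n^{-1}(\log n)^{\alpha/2}(\log\log n)^{-1/2}$.

- **Case 2 (log-linear tail scale).** For $1/2\le\tau_c<\pi_0<1$, let
$$f(y|z)=\pi_0\,t_{\alpha+1}(y)+(1-\pi_0)e^{-z}t_\alpha(e^{-z}y).$$
Here $\ell$ is bounded and tends to $\alpha$ as $y\to\infty$, and $y^\alpha P(Y>y|Z=z)$ tends to a multiple of $e^{\alpha z}$. By dominated convergence, $S(y)\sim cy^{-\alpha}$, $M\sim\alpha S$ and $I\sim\alpha^2S$. With $N(0,\sigma^2)$ error,
$$R_n\sim\frac{p-1}{c\,\alpha^2}\Big(\frac{2\sigma}\pi\Big)^{\alpha}\frac{(\log n)^{\alpha/2}}n .$$
Since $S/M^2\sim1/I$, the estimator (2.6) attains this risk up to the factor $\kappa(g_0)$ without using the link.

## 6. Discussion

Under C1–C4, $\sqrt n$-estimation in the tail single-index model extends to a noisy response exactly for the errors that satisfy (2.3). For the remaining errors, the loss is at most logarithmic, and under C5 it is determined by the single number $D_n$.

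We have assumed normal covariates, a known error law and a bounded quantile at level $\tau_c$. We have not determined the exact risk when C5 fails, or the exact constant for a general unknown link. Our results concern the index. The effect of the error on subsequent estimation of the extreme value index and extreme conditional quantiles requires a separate analysis.

## Supplementary Material

### S1. Preliminaries

The positive constants $C$ and $c$ may change from line to line. They do not depend on $n$, $L$ or $v$, and in the upper bounds they do not depend on $P\in\mathcal P$.

We use the following consequence of the Paley–Wiener theorem.

**(PW)** Let $H$ be bounded and analytic in the upper half-plane, and let $g\in L^2(\mathbb R)$. If $g$ vanishes on $(-\infty,a)$, so does $\mathcal F^{-1}(H\mathcal Fg)$. If $g$ vanishes on $(a,\infty)$, so does $\mathcal F^{-1}\{H(-\cdot)\mathcal Fg\}$.

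For $y>y_+$, the distribution function of $f(\cdot|z)$ exceeds $\tau_c$. Hence, under every $P\in\mathcal P$, the conditional law of $Y$ given $\mathbf X$ has density $f(\cdot|Z)$ on $(y_+,\infty)$.

By C2, the variable $V=e^{C\|\mathbf X\|}\log^C\langle Y\rangle$ has all moments finite on the event $Y>y_+$. Hölder's inequality and C3 give

$$E\{V\,\mathbb I(Y>v)\}\le v^{-\alpha+o(1)},\qquad v\to\infty.\tag{S.1}$$

Now let $(V,T)$ be one of the pairs $(1,S)$, $(Z,M)$ and $(\ell^2(Y,Z),I)$. For smooth $g_1$ supported in $[1,A]$, the uniform convergence theorem for regularly varying functions gives

$$E\{Vg_1(Y/v)\}=\int g_1'(x)T(vx)\,dx=T(v)\Big\{\int g_1\,d\Lambda+o(1)\Big\}.\tag{S.2}$$

### S2. Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *Fix $A$ and an integer $N\ge1$. Let $L\ge0$ and $v\ge\max\{D(L),16/t_0^2,1\}$. Let $g_0$ be any real smooth function supported in $[1,A]$ whose derivatives of orders $0,\dots,2N+2$ are bounded by one. Then the functions in (2.5) satisfy the following bounds for all $y$.*

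*(a) $|\psi|+|\tilde g|\le C$, $\ \tilde g=0$ on $(-\infty,v-D(L)]$, and $|E\psi(y+\varepsilon)-\tilde g(y)|\le Ce^{-L}v^{-N}$.*

*(b) $|\tilde g(y)-g(y)|\le C\{v^{-1/2}\,\mathbb I(y>v)+v^{-N}\}$.*

*(c) Under C5, if $N\ge q$, then $E|\psi(y+\varepsilon)-g(y)|\le C\{v^{-c}\,\mathbb I(y>v/2)+v^{-q}\}$.*

*Proof.* Since $\mathcal Fg(t)=v\,\mathcal Fg_0(vt)$,

$$\int|t|^a|\mathcal Fg(t)|\,dt\le Cv^{-a},\qquad 0\le a\le2N.\tag{S.3}$$

(a) We have $|K_L|\le1$, and $|K_L|\le2|\varphi|$ where $2|\varphi|>e^{-L}$. This gives the first bound. The function $e^{-iD(L)t}\mathcal Fg(t)$ is the transform of $g(\cdot+D(L))$, so (PW) gives the support of $\tilde g$. Averaging $\psi(y+\varepsilon)$ over $\varepsilon$ multiplies $\mathcal F\psi$ by $\bar\varphi$. The result differs from $\mathcal F\tilde g$ only where $2|\varphi|\le e^{-L}$. On that set, $|K_L|=e^{-L}$ and $|t|\ge t_0$, so (S.3) gives the last bound.

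(b) By (2.4),

$$K_L(\zeta)=\exp\Big\{\frac{i\zeta^2}\pi\int\frac{u_L(t)}{t^2(t-\zeta)}\,dt\Big\}.$$

This is analytic for $|\zeta|<t_0$. For $|\zeta|\le t_0/2$, the exponent has modulus at most $2D(L)|\zeta|^2/t_0$. Thus $K_L$ is bounded by a constant on the disk $|\zeta|\le2v^{-1/2}$. Cauchy's estimates give

$$K_L(t)=1+\sum_{j=1}^{2N-1}k_jt^j+O(v^Nt^{2N}),\qquad |k_j|\le Cv^{j/2},\tag{S.4}$$

for $|t|\le v^{-1/2}$. The same formula holds for larger real $t$, because $K_L$ is bounded. By (S.3),

$$\tilde g=g+\sum_{j=1}^{2N-1}k_j\,i^jg^{(j)}+O(v^{-N}).$$

Since $|g^{(j)}(y)|\le v^{-j}\,\mathbb I(y>v)$, part (b) follows.

(c) Under C5, $1/\bar\varphi(t)=\pi_1(t)+O(|t|^q)$ on $[-t_0,t_0]$, for a polynomial $\pi_1$ with $\pi_1(0)=1$. Apply Cauchy's estimates to $K_L\pi_1$. The bounded multiplier that defines $\psi$ then has an expansion (S.4), with an additional remainder $O(|t|^q)$. Hence

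$$|\psi(y)-g(y)|\le C\{v^{-1/2}\,\mathbb I(y>v)+v^{-q}\}.$$

For $y>v/2$, combine this with $E|g(y+\varepsilon)-g(y)|\le CE\min(1,|\varepsilon|/v)\le Cv^{-\min(q,1)}$. For $y\le v/2$, use $g(y)=0$ and $P(\varepsilon>v/2)\le Cv^{-q}$. $\square$

By linearity, the lemma holds for any smooth $g_0$ supported in $[1,A]$, with the bounds multiplied by its $C^{2N+2}$ norm. We always take $N>\alpha$, and $N\ge q$ when C5 is assumed.

*Proof of Theorem 1.* Write $v=v_n$, and take $v_0\ge\max(y_+,16/t_0^2,1)$. Then $\tilde g$ vanishes on $(-\infty,y_+]$, so $E\{\tilde g(Y)|\mathbf X\}$ is a function of $Z$. Normality of $\mathbf X$ and Lemma 1(a) give

$$E\hat{\mathbf m}=\mu\boldsymbol\beta_0+O(e^{-L_n}),\qquad \mu=E\{Z\tilde g(Y)\}.$$

By Lemma 1(b), (S.1) and (S.2),

$$\mu=M(v)\Big\{\int g_0\,d\Lambda+o(1)\Big\}\quad\text{as }v\to\infty,\tag{S.5}$$

uniformly in $n$. Thus $\mu\ge cM(v_n)$ if $v_0$ is large.

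Put $\boldsymbol\xi=\hat{\mathbf m}/\mu-\boldsymbol\beta_0$. Since $\psi$ is bounded and $e^{-L_n}\le n^{-1/2}$,

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le2\|\boldsymbol\xi\|,\qquad E\|\boldsymbol\xi\|^4\le C(n\mu^2)^{-2}.\tag{S.6}$$

This proves the first bound. Its two consequences follow from C3, because $v_n$ is bounded under (2.3) and is always $O(\log n)$.

Suppose now that (2.3) fails and C5 holds. Concavity of $D$ gives $v_n\sim D_n\to\infty$. Let $\boldsymbol\Pi=\mathbf I_p-\boldsymbol\beta_0\boldsymbol\beta_0^T$. We have $\hat{\boldsymbol\beta}-\boldsymbol\beta_0=\boldsymbol\Pi\boldsymbol\xi+O(\|\boldsymbol\xi\|^2)$. Also, $1/\mu$ is at most a power of $\log n$, whereas $ne^{-2L_n}=e^{-2\sqrt{\log n}}$. Therefore

$$E\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2=\frac{E\{\|\boldsymbol\Pi\mathbf X\|^2\psi^2(W)\}}{n\mu^2}+o(1/n).$$

By Lemma 1(a), (c) and (S.1), replacing $\psi(W)$ by $g(Y)$ changes the numerator by $O(v^{-\alpha-c})$. Since $\boldsymbol\Pi\mathbf X$ is independent of $Z$, (S.2) shows that the numerator is $(p-1)S(v)\{\int g_0^2\,d\Lambda+o(1)\}$. Together with (S.5), this proves (3.1). $\square$

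*Proof of Proposition 1.* For these laws, $W$ and $\mathbf X$ are independent given $Z$. Hence $E\hat{\mathbf m}=\mu'\boldsymbol\beta_0$ exactly, where $\mu'=E\{Z\psi(W)\}$. For $L=0$, we have $\tilde g=g$. Lemma 1(a) and (S.2) give $\mu'=E\{Zg(Y)\}+O(v^{-N})\ge cM(v)$ for a large fixed $v$. Now apply (S.6) with $\mu'$ in place of $\mu$. $\square$

### S3. Hiding a perturbation below the effective threshold

In this section, C4 holds and $D=D_n\to\infty$. Fix $\eta\in(0,1/4)$ and an integer $J\ge2$. Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-t_0,t_0]$, and supported in $[-2t_0,2t_0]$. The function $\varphi_1=\chi+(1-\chi)\varphi$ has bounded derivatives of all orders.

The filter of Section 2.2 need not be smooth. The next lemma gives a smooth filter with nearly the same value of $d_u$. The local scale used in its proof is of the kind familiar from Fefferman and Phong (1978).

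**Lemma 2.** *For all large $n$, there is a bounded, smooth, even function $u\ge0$ that vanishes on $[-t_0,t_0]$ and has $d_u\ge(1-\eta/2)D$, for which each of the functions*

$$H(t)=\frac{\varphi_1(t)}{O_u(-t)},\qquad H(t)=\frac{\chi(t)}{O_u(-t)},\qquad H(t)=\frac{n^{-1/2+\eta/8}}{O_u(-t)}$$

*satisfies*

$$|H^{(j)}(t)|\le C\{D(1+t^2)\}^j,\qquad 0\le j\le J.\tag{S.7}$$

*Proof.* **Step 1: a local scale.** Choose an integer $m\ge16J/\eta$, and let $C_m\ge1$ bound $|\varphi_1^{(j)}|$ for $0\le j\le m$. Define the even function

$$\rho(t)=\max_{0\le j<m}\{|\varphi_1^{(j)}(t)|/C_m\}^{1/(m-j)}\le1 .$$

Taylor's formula gives $|\varphi_1^{(j)}(t')|\le C_m\{\rho(t)+|t'-t|\}^{m-j}$ for $j<m$. Hence $\rho$ is 1-Lipschitz. It is bounded away from zero on the support of $\chi$.

Let $\Delta=\log(C_m\rho^m/|\varphi_1|)\ge0$ where $\rho>0$, and let $\Delta=0$ elsewhere. We claim that

$$\sup_a\int_a^{a+1}\Delta(t)\,dt<\infty.\tag{S.8}$$

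Fix $t$ with $r=\rho(t)>0$, and put $F(x)=\varphi_1(t+rx)/(C_mr^m)$. Then $|F^{(m)}|\le1$, and $|F^{(j)}(0)|\le1$ for $j<m$, with equality for some $j=j_0$. On $[-1/4,1/4]$, Taylor's formula gives $|F^{(j_0+1)}|\le e^{1/4}<2$. After multiplying $F$ by a constant of modulus one, we thus have $\operatorname{Re}F^{(j_0)}\ge1/2$ on this interval.

The sublevel set lemma (Carbery et al., 1999) states that if a real function has $j$th derivative at least $1/2$ on an interval, with $j\ge1$, then its modulus is at most $a$ on a subset of measure at most $C_ja^{1/j}$. It follows that $\int_{-1/4}^{1/4}\log^+(1/|F|)\le C$. This bound is immediate if $j_0=0$.

Since $\rho\le5r/4$ on $(t-r/4,t+r/4)$, the integral of $\Delta$ over this interval is at most $C$ times its length. Any compact subset of $\{\rho>0\}\cap[a,a+1]$ has a finite cover by such intervals in which no point is covered more than twice. These intervals lie in $[a-1,a+2]$, which proves (S.8).

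**Step 2: the function $u$.** Set $L=(1/2-\eta/8)\log n$, $\lambda=e^{-L/m}$ and $\rho_\lambda=\max(\rho,\lambda)$. With $m_1=2\,m!$, define

$$\Theta=\lambda^{m_1}+\sum_{j<m}\big(|\varphi_1^{(j)}|/C_m\big)^{m_1/(m-j)},\qquad u=\frac{m-2J}{m_1}\,(1-\chi)\log\frac{m+1}{\Theta}.$$

All exponents in $\Theta$ are even integers, so $\Theta$ is smooth. Moreover, $\rho_\lambda^{m_1}\le\Theta\le(m+1)\rho_\lambda^{m_1}$.

For every $j$, we have $|\varphi_1^{(j)}|\le C\rho_\lambda^{m-j}$; for $j\ge m$, this follows from $\rho_\lambda\le1$. Leibniz's rule then gives $|\Theta^{(j)}|\le C\rho_\lambda^{m_1-j}$. Thus $u$ is bounded, smooth, even and nonnegative, it vanishes on $[-t_0,t_0]$, and

$$|u-(m-2J)\log(1/\rho_\lambda)|\le C,\qquad |u^{(j)}|\le C\rho_\lambda^{-j-1}\quad(j\ge0).\tag{S.9}$$

Since $m\log(1/\rho_\lambda)=\min\{m\log(1/\rho),L\}$, we have $|m\log(1/\rho_\lambda)-u_L|\le C+\Delta$. Integrate against $t^{-2}$ over $|t|\ge t_0$, and use (S.8) and (S.9). This gives

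$$d_u=(1-2J/m)D(L)+O(1).$$

By concavity, $(1-\eta/4)D\le D(L)\le D$. Hence $(1-\eta/2)D\le d_u\le2D$ for large $n$.

**Step 3: derivatives of the filter.** For $j\ge1$,

$$B_u^{(j)}(\zeta)=\frac{j!}{\pi i}\int\frac{u(t')}{(t'-\zeta)^{j+1}}\,dt'.$$

Fix a real $t$, and put $r=\rho_\lambda(t)$. Using a smooth cutoff at scale $r$, write $u=u_1+u_2$, where $u_1$ is supported in $|t'-t|\le r/2$, $u_2$ vanishes for $|t'-t|\le r/4$, and $0\le u_2\le u$. By (S.9) and the Lipschitz property, $\|u_1^{(l)}\|_\infty\le Cr^{-l-1}$.

After $j$ integrations by parts, the contribution of $u_1$ is the Cauchy integral of $u_1^{(j)}$. It extends continuously to the real line, and its value at $t$ is bounded by

$$C\{\|u_1^{(j)}\|_\infty+r\|u_1^{(j+1)}\|_\infty\}\le Cr^{-j-1}.$$

On the support of $u_2$, we have $|t'-t|^{-j-1}\le Cr^{-j-1}(1+t^2)/t'^2$. Therefore $B_u$ is smooth up to the real line, and $|B_u^{(j)}(t)|\le CD(1+t^2)r^{-j-1}$.

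The chain rule and (S.9) now give

$$|(1/O_u)^{(j)}(t)|\le C\,r^{-m+2J-2j}\{D(1+t^2)\}^j,\qquad 0\le j\le J.$$

For the first function $H$, combine this with $|\varphi_1^{(l)}(t)|\le Cr^{m-l}$. For the second, use $r\ge c$ on the support of $\chi$. For the third, use $r^{-m}\le e^L=n^{1/2-\eta/8}$. $\square$

Fix a smooth nondecreasing function $\omega$ that equals zero on $(-\infty,-1]$ and one on $[0,\infty)$. Write $\|s\|_k=\max_{j\le k}\sup_y\langle y\rangle^j|s^{(j)}(y)|$.

**Lemma 3.** *For each $N\ge1$, there is an integer $k$ with the following property. For all large $n$, there is a linear map $\mathcal A$ from real smooth functions $s$ supported in $[-1,(1-\eta)D]$ to real continuous functions, such that*

*(a) $\mathcal As=s$ on $[0,\infty)$, and $\int\mathcal As=0$;*

*(b) $|\mathcal As(y)|\le Cn^{1/2-\eta/8}\|s\|_k\langle y\rangle^{-J}$;*

*(c) $(\mathcal As)*\nu=e_1+e_2*\nu$, where $|e_1(y)|+|e_2(y)|\le CD^{-N}\|s\|_k\langle y\rangle^{-J}$.*

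*Proof.* Take $u$ from Lemma 2, write $O=O_u$, and suppose that $\|s\|_k\le1$. Define $\mathcal Ts=\mathcal F^{-1}\{O(-\cdot)\mathcal Fs\}$. By (PW), this smooth function vanishes on $(D,\infty)$. We first show that, for large enough $k$,

$$|(\mathcal Ts)^{(j)}(y)|\le CD^{-N-2J-2},\qquad y\ge-1,\quad 0\le j\le2J+2.\tag{S.10}$$

Let $\zeta=t+ih$, with $0<h\le1$. For $|t'|\ge t_0$, we have $|t'-\zeta|\le|t'|(1+|\zeta|/t_0)$. The Poisson formula therefore gives

$$|O(\zeta)|\le\exp\{-h\,d_u/(1+|\zeta|/t_0)^2\}.\tag{S.11}$$

In the representation $\mathcal Ts(y)=(2\pi)^{-1}\int e^{ity}O(t)\mathcal Fs(-t)\,dt$, move the contour to $\operatorname{Im}\zeta=h$. For $y\ge-1$, this yields

$$|(\mathcal Ts)^{(j)}(y)|\le C\int|\zeta|^j\,|O(\zeta)|\,|\mathcal Fs(-\zeta)|\,dt.\tag{S.12}$$

Write $s=s_1+s_2$, where $s_2(y)=s(y)\,\omega(y/\sqrt D-2)$. We apply (S.12) to the two parts with different values of $h$.

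The function $s_1$ has bounded derivatives up to order $k$ and is supported in $[-1,2\sqrt D]$. With $h=D^{-1/2}$, we have $|\mathcal Fs_1(-\zeta)|\le CD^{1/2}(1+|\zeta|)^{-k}$. For $|t|\le D^{1/8}$, (S.11) gives $|O(\zeta)|\le\exp(-cD^{1/4})$. Hence the integral in (S.12) is at most

$$CD^{1/2}\big\{\exp(-cD^{1/4})+D^{-(k-j-1)/8}\big\}.$$

The function $s_2$ is supported in $[\sqrt D,(1-\eta)D]$, and $|s_2^{(k)}|\le CD^{-k/2}$. With $h=A_1(\log D)/D$ for a constant $A_1$, we have

$$|\mathcal Fs_2(-\zeta)|\le CD^{1+A_1(1-\eta)}\min\{1,(\sqrt D\,|\zeta|)^{-k}\}.$$

For $|t|\le D^{-1/4}$ and large $n$, (S.11) gives $|O(\zeta)|\le D^{-A_1(1-3\eta/4)}$. Hence the integral in (S.12) is at most

$$C\big\{D^{1-A_1\eta/4}+D^{1+A_1-k/4}\big\}.$$

Choosing first $A_1$ and then $k$ sufficiently large proves (S.10).

Now put

$$s^\circ=\omega\,\mathcal Ts-\Big(\int\omega\,\mathcal Ts\Big)\omega',\qquad \mathcal As=\mathcal F^{-1}\{\mathcal Fs^\circ/O(-\cdot)\}.$$

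The function $s^\circ$ is supported in $[-1,D]$, has integral zero, and equals $\mathcal Ts$ on $[0,\infty)$. Applying (PW) to $1/O$ and $s^\circ-\mathcal Ts$ shows that $\mathcal As=s$ on $[0,\infty)$.

By (S.10) and integration by parts,

$$|(\mathcal Fs^\circ)^{(j)}(t)|\le CD^{-N-J}(1+t^2)^{-J-1},\qquad 0\le j\le J.$$

If $H$ satisfies (S.7), the derivatives of $H\mathcal Fs^\circ$ up to order $J$ therefore have $L^1$ norm at most $CD^{-N}$. Consequently,

$$|\mathcal F^{-1}(H\mathcal Fs^\circ)(y)|\le CD^{-N}\langle y\rangle^{-J}.$$

The third choice of $H$ in Lemma 2 gives (b). In particular, $\mathcal As$ is integrable, and its integral is $\mathcal Fs^\circ(0)/O(0)=0$. This completes (a). Finally, $\varphi=(\varphi_1-\chi)+\chi\varphi$, so (c) holds with

$$\mathcal Fe_1=(\varphi_1-\chi)\,\mathcal Fs^\circ/O(-\cdot),\qquad \mathcal Fe_2=\chi\,\mathcal Fs^\circ/O(-\cdot).\qquad\square$$

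### S4. Proof of Theorem 2

Translating $Y$ preserves the conditions and changes $I(D_n)$ by a factor $1+o(1)$. We may therefore take $y_-=0$.

Let $\mathcal Q$ be the set of pairs $(\boldsymbol\beta,f_*)$, where $\|\boldsymbol\beta\|=1$ and $f_*(y|\mathbf x)$ is a conditional density that equals $f(y|\mathbf x^T\boldsymbol\beta)$ for $y>0$. The two conditional distribution functions agree on $[0,\infty)$ and are at most $\tau_c$ at zero. Hence each pair defines a law in $\mathcal P$.

Call a pair *regular* if $f_*(y|\mathbf x)\ge c_*f(y|\mathbf x^T\boldsymbol\beta)$ everywhere, for some $c_*>0$. Fix a regular pair, and rotate the coordinates so that $\mathbf x^T\boldsymbol\beta=x_1$. Constants may now depend on $c_*$.

**Step 1: a parametric family.** Apply Lemma 3 with $N>\alpha$, and with $J$ so large that $f(y|z)\ge ce^{-C|z|}\langle y\rangle^{-J}$. Let

$$w(y)=\omega\Big\{\frac{y-(1-\eta)D}{\eta D}\Big\},$$

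which vanishes below $(1-2\eta)D$ and equals one above $(1-\eta)D$. Define

$$s_z=\omega(1-w)\,\partial_zf(\cdot|z),\qquad a_z=\int w\,\partial_zf(\cdot|z),\qquad b_z=\mathcal As_z+w\,\partial_zf(\cdot|z)-a_z\omega'.$$

Condition C2 gives $\|s_z\|_k+|a_z|\le Ce^{C|z|}$. By Lemma 3, $b_z$ is continuous in $z$, has integral zero, and equals $\partial_zf(\cdot|z)$ on $[0,\infty)$. For $y\le0$,

$$|b_z(y)|\le Ce^{C|z|}n^{1/2-\eta/8}\langle y\rangle^{-J}.$$

Fix $r_0>0$. For $\boldsymbol\vartheta\in\mathbb R^{p-1}$ with $\|\boldsymbol\vartheta\|\le r_0\delta_n$, let $\boldsymbol\beta(\boldsymbol\vartheta)=(\sqrt{1-\|\boldsymbol\vartheta\|^2},\boldsymbol\vartheta^T)^T$ and $z=\mathbf x^T\boldsymbol\beta(\boldsymbol\vartheta)$. With $T_n=(\log n)^{2/3}$, set

$$f_{\boldsymbol\vartheta}(y|\mathbf x)=\begin{cases}f_*(y|\mathbf x)+\displaystyle\int_{x_1}^{z}b_{z'}(y)\,dz',&\|\mathbf x\|\le T_n,\\[2mm] f(y|z),&\|\mathbf x\|>T_n.\end{cases}$$

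This function integrates to one and equals $f(y|z)$ for $y>0$. We have $\delta_n=n^{-1/2+o(1)}$ and $e^{CT_n}=n^{o(1)}$. Thus, for $y\le0$, $\|\mathbf x\|\le T_n$ and large $n$,

$$|f_{\boldsymbol\vartheta}-f_*|\le n^{-\eta/8+o(1)}\langle y\rangle^{-J}\le f_*/2.\tag{S.13}$$

It follows that $(\boldsymbol\beta(\boldsymbol\vartheta),f_{\boldsymbol\vartheta})\in\mathcal Q$, and that $f_{\boldsymbol\vartheta}(y|\mathbf x)\ge ce^{-C\|\mathbf x\|}\langle y\rangle^{-J}$. The density $f_{\boldsymbol\vartheta}*\nu$ has a lower bound of the same form, because $\nu$ gives mass at least $1/2$ to some bounded interval.

**Step 2: its Fisher information.** For fixed $\mathbf x$ and $\boldsymbol\vartheta$, define a seminorm by

$$\|b\|_*^2=\int\frac{(b*\nu)^2}{f_{\boldsymbol\vartheta}*\nu}.$$

The Cauchy–Schwarz inequality gives $\|b\|_*^2\le\int b^2/f_{\boldsymbol\vartheta}$. Put $\iota(z)=\int_{(1-2\eta)D}^\infty\ell^2(y,z)f(y|z)\,dy$. For $\|\mathbf x\|\le T_n$, we bound the three terms of $b_z$ as follows.

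- Lemma 3(c) and the lower bounds on the densities give $\|\mathcal As_z\|_*\le Ce^{C\|\mathbf x\|}D^{-N}$.
- Since $f_{\boldsymbol\vartheta}=f(\cdot|z)$ on the support of $w$, we have $\|w\,\partial_zf\|_*^2\le\iota(z)$.
- The Cauchy–Schwarz inequality and C2 give $a_z^2\le Ce^{C|z|}D^{-c}\iota(z)$, while $\|\omega'\|_*\le Ce^{C\|\mathbf x\|}$.

Therefore

$$\|b_z\|_*\le\sqrt{\iota(z)}+Ce^{C\|\mathbf x\|}\big\{D^{-c}\sqrt{\iota(z)}+D^{-N}\big\}.\tag{S.14}$$

For $\|\mathbf x\|>T_n$, C2 gives $\|\partial_zf\|_*\le Ce^{C\|\mathbf x\|}$, and $E\{e^{C\|\mathbf X\|}\mathbb I(\|\mathbf X\|>T_n)\}=o(1/n)$. The Fisher information $\mathcal I(\boldsymbol\vartheta)$ of one observation $(\mathbf X,W)$ thus satisfies

$$\operatorname{tr}\mathcal I(\boldsymbol\vartheta)=E\big\{\|\nabla_{\boldsymbol\vartheta}z\|^2\,\|b_z\|_*^2\,\mathbb I(\|\mathbf X\|\le T_n)\big\}+o(1/n).$$

The partial derivatives of $\boldsymbol\beta(\boldsymbol\vartheta)$ are orthogonal to $\boldsymbol\beta(\boldsymbol\vartheta)$. Hence $\nabla_{\boldsymbol\vartheta}z$ is independent of $z$, and $E\|\nabla_{\boldsymbol\vartheta}z\|^2=p-1+o(1)$. By (S.1), the second term in (S.14), multiplied by $\|\nabla_{\boldsymbol\vartheta}z\|$, has second moment $O(D^{-\alpha-c})=o\{I(D)\}$. Minkowski's inequality and C3 now give, uniformly in $\boldsymbol\vartheta$,

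$$\operatorname{tr}\mathcal I(\boldsymbol\vartheta)\le\{(p-1)(1-2\eta)^{-\alpha}+o(1)\}\,I(D).$$

**Step 3: the minimax bound.** The densities of $(\mathbf X,W)$ are continuously differentiable in $\boldsymbol\vartheta$, and their scores have mean zero. For a smooth, compactly supported prior density $\varpi$, the van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies

$$\int E_{\boldsymbol\vartheta}\|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|^2\,\varpi\ \ge\ \frac{(p-1)^2}{n\int\operatorname{tr}\mathcal I\,\varpi+\int\|\nabla\varpi\|^2/\varpi}.$$

Rescale a fixed prior on the unit ball, with finite information $C_p$, to the ball of radius $r_0\delta_n$. We obtain

$$\liminf_n\ \delta_n^{-2}\inf_{\hat{\boldsymbol\vartheta}}\sup_{\|\boldsymbol\vartheta\|\le r_0\delta_n}E_{\boldsymbol\vartheta}\|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|^2\ \ge\ \frac{(p-1)^2}{(p-1)(1-2\eta)^{-\alpha}+C_p/r_0^2}.\tag{S.15}$$

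The last $p-1$ coordinates of an estimator of the index estimate $\boldsymbol\vartheta$. Letting $r_0\to\infty$ and $\eta\to0$ proves (i).

**Step 4: a fixed distribution.** Take $\eta=1/8$ and $r_0=1$. The right side of (S.15) is then a constant $c_1>0$ that does not depend on the regular pair. Choose $c_0>0$ with $c_0^2+4c_0<c_1$. Given a sequence of estimators, define

$$\mathcal Q_j=\big\{(\boldsymbol\beta,f_*)\in\mathcal Q:\ P_{f_*}(\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta\|>c_0\delta_n)\le c_0\ \text{ for all }n\ge j\big\}.$$

Equip $\mathcal Q$ with the sum of the Euclidean distance and the $L^1$ distance between the joint densities of $(\mathbf X,Y)$. It is a closed subset of the product of the sphere and $L^1$, so it is complete. For fixed $n$, the probability in the definition of $\mathcal Q_j$ is lower semicontinuous, by convergence in total variation and Fatou's lemma. Thus each $\mathcal Q_j$ is closed.

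Regular pairs are dense, since $f_*$ can be mixed with a small multiple of $f(\cdot|\mathbf x^T\boldsymbol\beta)$. Suppose that some $\mathcal Q_j$ contains a neighborhood of a regular pair. By (S.13) and C2, the family constructed around this pair converges to it uniformly in $\boldsymbol\vartheta$. The whole family therefore lies in $\mathcal Q_j$ for large $n$.

Project the last $p-1$ coordinates of $\hat{\boldsymbol\beta}_n$ onto the ball of radius $\delta_n$. The error of the resulting estimator is at most $\min\{2\delta_n,\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta(\boldsymbol\vartheta)\|\}$. Its risk is thus at most $(c_0^2+4c_0)\delta_n^2$ throughout the family, which contradicts (S.15).

Hence every $\mathcal Q_j$ is nowhere dense. By Baire's theorem, some pair in $\mathcal Q$ belongs to none of them. This proves (ii). $\square$

### S5. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Write $v=v_n\sim D_n$. By C2, the function $x\mapsto g_0(x)\ell(vx,z)$ and its derivative in $z$ have $C^{2N+2}$ norms at most $Ce^{C|z|}\log v$. Lemma 1 therefore applies to $g_z$ with this extra factor. By linearity, $|\partial_z\psi_z|\le Ce^{C|z|}\log v$ as well. Lemma 1, (S.1) and (S.2) give

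$$\Gamma=I(v)\Big\{\int g_0\,d\Lambda+o(1)\Big\},\qquad E\{\|\boldsymbol\Pi\mathbf X\|^2\psi_Z^2(W)\}=(p-1)I(v)\Big\{\int g_0^2\,d\Lambda+o(1)\Big\}.\tag{S.16}$$

In particular, $1/\Gamma$ is at most a power of $\log n$.

Put $\mathbf e=\boldsymbol\beta_0-\tilde{\boldsymbol\beta}$. By (S.6), $E\|\mathbf e\|^4\le n^{-2+o(1)}$. Condition on the first $n_1$ observations, and write

$$\tilde Z=\mathbf X^T\tilde{\boldsymbol\beta},\qquad \tilde{\boldsymbol\Pi}=\mathbf I_p-\tilde{\boldsymbol\beta}\tilde{\boldsymbol\beta}^T,\qquad \mathbf U=\tilde{\boldsymbol\Pi}\mathbf X\,\psi_{\tilde Z}(W).$$

Let $\Phi(z',z)=\int\tilde g_{z'}(y)f(y|z)\,dy$. Since $\tilde g_{z'}$ vanishes on $(-\infty,y_+]$, Lemma 1(a) gives

$$E\mathbf U=E\{\tilde{\boldsymbol\Pi}\mathbf X\,\Phi(\tilde Z,Z)\}+O(e^{-L_n}\log v).$$

By C2 and Taylor's formula in the second argument,

$$\Phi(\tilde Z,Z)=\Phi(\tilde Z,\tilde Z)+\partial_2\Phi(\tilde Z,\tilde Z)\,\mathbf X^T\mathbf e+O(e^{C\|\mathbf X\|}\|\mathbf e\|^2\log v).$$

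The vector $\tilde{\boldsymbol\Pi}\mathbf X$ is centered and independent of the standard normal variable $\tilde Z$. Moreover, $E\,\partial_2\Phi(\tilde Z,\tilde Z)=\Gamma$, and $\tilde{\boldsymbol\Pi}\mathbf e=\mathbf e+O(\|\mathbf e\|^2)$ because both indices are unit vectors. Hence

$$E\mathbf U=\Gamma\mathbf e+O\{(\|\mathbf e\|^2+e^{-L_n})\log v\}.$$

The squared conditional bias of $\check{\boldsymbol\beta}$ therefore has expectation $o(1/n)$.

The bounds on $\psi_z$ and $\partial_z\psi_z$ also give

$$E\|\mathbf U\|^2=E\{\|\boldsymbol\Pi\mathbf X\|^2\psi_Z^2(W)\}+O(\|\mathbf e\|\log^2v).$$

The trace of the conditional covariance of $\check{\boldsymbol\beta}$ is at most $E\|\mathbf U\|^2/\{(n-n_1)\Gamma^2\}$. Averaging over the first $n_1$ observations and using (S.16), we obtain

$$\sup_{P\in\mathcal P}E_P\|\check{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\le\{\kappa(g_0)+o(1)\}\frac{p-1}{nI(D_n)}.$$

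Since $\inf_{g_0}\kappa(g_0)=1$, this bound and Theorem 2(i) prove the theorem. $\square$

*Proof of Corollary 1.* Theorem 1 shows that (a) implies (b), and Markov's inequality shows that (b) implies (c). If (a) fails, then $\sqrt n\,\delta_n\to\infty$, and Theorem 2(ii) excludes (c). $\square$

## References

Aghbalou, A., Portier, F., Sabourin, A. and Zhou, C. (2024). Tail inverse regression: dimension reduction for prediction of extremes. *Bernoulli* **30**, 503-533.

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337-1385.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* **15**, 69-98.

Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **12**, 981-1015.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* **78**, 159-168.

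Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257-1272.

Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* **75**, 4673-4674.

Gardes, L. (2018). Tail dimension reduction for extreme quantile estimation. *Extremes* **21**, 57-95.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* **68**, 39-49.

Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.* **36**, 2110-2134.

Hausman, J., Liu, H., Luo, Y. and Palmer, C. (2021). Errors in the dependent variable of quantile regression models. *Econometrica* **89**, 849-873.

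Kim, M. and Kokoszka, P. (2020). Consistency of the Hill estimator for time series observed with measurement errors. *J. Time Ser. Anal.* **41**, 421-435.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-327.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009-1052.

Paley, R. E. A. C. and Wiener, N. (1934). *Fourier Transforms in the Complex Domain.* American Mathematical Society.

Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* **45**, 1516-1541.

Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Wiener, N. (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series.* MIT Press.

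Xu, W., Wang, H. J. and Li, D. (2022). Extreme quantile estimation based on the tail single-index model. *Statist. Sinica* **32**, 893-914.

Yoshida, T. (2022). Single-index models for extreme value index regression. arXiv:2203.05758.

Zhu, L., Huang, M. and Li, R. (2012). Semiparametric quantile regression with high-dimensional covariates. *Statist. Sinica* **22**, 1379-1401.
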